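# Worst-Case False Positive Rates of the Bootstrapped LSDD Test: Transitions at Training Sizes $m^{3/2}$ and $m^2$

Claude

*Autonomous unpublished manuscript*

***Abstract*—The least squares density difference (LSDD) change detection test of Bu, Zhao, and Alippi draws its kernel centers and its bootstrap windows from the same training set. We determine how large that set must be to control the false positive (FP) rate of a single test for every probability density function (pdf). We consider $N$ training samples, two windows of size $m\to\infty$, $2m$ centers, the exact bootstrap law, a nominal rate $\mu$, and a preassigned kernel width and regularizer. If $N=o(m^{3/2})$, there are pdfs on the real line, depending on $m$, whose FP rate tends to one. If $m^{3/2}\ll N\ll m^2$, the worst rate over all pdfs and dimensions lies asymptotically between $2\mu-\mu^2+O(\mu^3)$ and $2\mu$. It is asymptotically at most $\mu$ if and only if $N/m^2\to\infty$. In growing dimension, the first failure also occurs when the width is the median distance. Its cause is the bias correction of the estimate, under which making a sample a center can shorten its own feature vector.**

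***Index Terms*—Bootstrap, change detection, false positive rate, least squares density difference (LSDD), lower bound.**

## I. Introduction

A change detector is useful only if one knows how often it fires on stationary data. When the pdf is unknown, this must be learned from a training set, and the designer needs to know how many samples are enough.

Bu, Zhao, and Alippi [1] build an incremental test on the LSDD estimate of Sugiyama *et al.* [2]. They sample the kernel centers from the training set and freeze them. They then bootstrap pairs of windows from the same set and take a quantile of the resulting estimates as the threshold. The procedure is meant for unknown pdfs and scarce training data. Cobb *et al.* [3] find experimentally that its run lengths miss their targets. They discuss correlation between successive tests and samples shared between windows, and they propose calibration without replacement.

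Resampling theory offers two points of comparison. For a statistic fixed in advance, subsampling is consistent when $m/N\to0$ [4], [5]. Sampling with replacement inherits this property when $m^2/N\to0$, because repetitions are then unlikely [4], [6]. For Euclidean norms, much less can suffice. Fang and Koike [7] validate the full-size bootstrap for isotropic sub-Gaussian vectors of dimension $o(N)$. The LSDD estimate is a squared norm in dimension $2m$, so one might expect a training size slightly more than linear in $m$ to be enough. However, these results do not cover features built from the resampled points. We know of no earlier lower bound for that situation.

We show that the linear expectation is wrong. For a preassigned width and regularizer, the contributions are as follows.

1) A one-dimensional construction with FP rate tending to one whenever $N=o(m^{3/2})$. A variant in growing dimension works under the median rule for the width.
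2) A pdf-free bound $2\mu+O((m^{3/2}/N)^{1/4})$. Hence, for $\mu<1/2$, the exponent $3/2$ is sharp.
3) A construction in growing dimension showing that the factor $2$ is best possible as $\mu\to0$, and that uniform control at rate $\mu$ requires $N\gg m^2$.

Section II recalls the method. Section III states the results, and Section IV draws consequences for the design of the test. Proofs are in the appendices.

## II. LSDD Method and Its Calibration

Given centers $c_1,\dots,c_k\in\mathbb R^d$, a width $\sigma>0$, and a regularizer $\lambda>0$, let

$$\varphi(x)=\big(e^{-\|x-c_j\|^2/2\sigma^2}\big)_{j\le k},\qquad H_{ij}=(\pi\sigma^2)^{d/2}e^{-\|c_i-c_j\|^2/4\sigma^2}.$$

Let $\hat h$ be the mean of $\varphi$ over the reference window minus its mean over the test window, and let $\hat\Theta=(H+\lambda I)^{-1}\hat h$. The bias-corrected estimate of [1], [2] is

$$\hat D=2\hat h^T\hat\Theta-\hat\Theta^TH\hat\Theta=\hat h^TM\hat h,\qquad M=(H+\lambda I)^{-1}+\lambda(H+\lambda I)^{-2}.\tag{1}$$

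Note that $0\prec M\preceq(2/\lambda)I$. We call $\Phi(x)=M^{1/2}\varphi(x)$ the feature vector of $x$.

We follow the training configuration of [1, Sec. V-C]. Both windows have size $m$, and $k=2m$ centers are sampled from the training set $X_1,\dots,X_N$, which is i.i.d. with pdf $p$. By symmetry, we take $c_j=X_j$. We assume $N\ge4m$ and fix $\mu\in(0,1)$. A parameter is *preassigned* if it is a fixed constant. The *median rule* sets $\sigma$ to the median distance between training samples.

Let $\hat D^*$ be the estimate for two windows drawn with replacement from the training set. Write $\Pr^*$ and $E^*$ for its exact conditional law and mean. The threshold is

$$T_\mu=\min\{t:\ {\Pr}^*(\hat D^*>t)\le\mu\}.\tag{2}$$

The FP rate is $\mathrm{FP}=\Pr(\hat D>T_\mu)$. Here $\hat D$ uses two fresh windows from $p$, and the probability includes the training set.

In operation, [1] enlarges the reference window to the whole training set and shifts the threshold. With the null mean estimated by the bootstrap, [1, eq. (19)] reads

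$$T'_\mu=T_\mu-\tfrac12(1-m/N)\,E^*\hat D^*.\tag{3}$$

We write $\mathrm{FP}'$ for the probability that this version fires on its first fresh test window.

*Remark 1:* For fixed $N$, $m$, and $d$, the estimates and thresholds are continuous functions of the kernel values, and hence of the data. This also holds under the median rule when the median is positive. An alarm is a strict inequality, so Fatou's lemma makes FP and $\mathrm{FP}'$ lower semicontinuous under almost sure convergence. In lower bounds we may therefore use singular laws and infinitely distant clusters. Large finite distances and a little Gaussian noise turn them into pdfs, with arbitrarily small loss.

Throughout, $C$ denotes an absolute constant that may change from line to line.

## III. Theoretical Results About the FP Rate

### A. Loss of Control Below $m^{3/2}$

*Theorem 1:* Let $\lambda$ be preassigned, $m\to\infty$, and $N=o(m^{3/2})$. In each of the following settings there is a sequence of pdfs with $\mathrm{FP}\to1$.

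1) $\sigma$ is preassigned and $d=1$.
2) $\sigma$ follows the median rule and $d=O(m)$.

If also $N/m\to\infty$, the same pdfs give $\mathrm{FP}'\to1$.

The proof is given in Appendix A.

For the uncorrected estimate $\hat h^T\hat\Theta$, adding a center never shortens a feature vector. This suggests that resampling the centers should only raise the threshold. The second term of $M$ destroys that monotonicity. In a narrow cluster of suitable width and large kurtosis, centers have a smaller mean squared feature norm than fresh samples.

Our pdf consists of order $m$ such clusters. A fraction $2m/N$ of the bootstrap draws are centers, so the bootstrap law moves down by a relative amount of order $m/N$. The relative spread of $\hat D$ is only $O(m^{-1/2})$, and the shift dominates when $N\ll m^{3/2}$.

### B. Guarantees Above $m^{3/2}$

*Theorem 2:* Let $\sigma$ and $\lambda$ be preassigned, or functions of the centers alone. For every $d$ and every $p$,

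$$\mathrm{FP}\le2\mu+C\big(m^{3/2}/N\big)^{1/4},\tag{4}$$

$$\mathrm{FP}\le\mu+8m^2/N+C\sqrt{m/N}.\tag{5}$$

The proof is given in Appendix B. Bound (5) adapts the classical argument of [4], [6].

Bound (4) rests on an inequality for sums of i.i.d. symmetric vectors in $\mathbb R^k$: deleting a fraction $o(k^{-1/2})$ of the summands lowers the tail probabilities of the norm by $o(1)$, with no moment assumption. The closeness of successive convolutions is a classical subject [8]. What we need here is its dependence on the dimension for Euclidean balls.

### C. An Excess That Persists up to $m^2$

Let $U_\gamma$ be the difference of two independent Poisson variables of mean $\gamma/2$. For $0<\beta\le1/2$, let $\gamma_0$ be the smallest root of

$$\Pr(U_\gamma\ne0)-\beta\Pr(|U_\gamma|=1)=\mu.\tag{6}$$

A root exists because the left side passes continuously from $0$ to $1$. Set $\alpha(\mu,\beta)=\Pr(U_{\gamma_0}\ne0)$, so that $\alpha(\mu,\beta)>\mu$. Since $\Pr(U_\gamma\ne0)=\gamma+O(\gamma^2)$ and $\Pr(|U_\gamma|\ge2)=\gamma^2/4+O(\gamma^3)$,

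$$\alpha(\mu,1/2)=2\mu-\mu^2+O(\mu^3)\qquad(\mu\to0).$$

*Theorem 3:* Let $\lambda$ be preassigned, $m\to\infty$, $N/m\to\infty$, and $4m^2/N\to q\in(0,\infty]$. There are pdfs, in growing dimension, with $\liminf\mathrm{FP}\ge\alpha(\mu,\beta)$ in each of the following settings.

1) $\sigma$ is preassigned and $\beta=\frac12\Pr(U_q\neq0)$, read as $\beta=1/2$ when $q=\infty$.
2) $\sigma$ follows the median rule, $q<\infty$, and $\beta=qe^{-q}/2$.

The proof is given in Appendix C.

### D. The Three Regimes

*Corollary 1:* Let $\sigma$ and $\lambda$ be preassigned, and let $\overline{\mathrm{FP}}$ be the supremum of FP over all dimensions and pdfs. As $m\to\infty$, the following hold.

1) If $N=o(m^{3/2})$, then $\overline{\mathrm{FP}}\to1$.
2) If $m^{3/2}\ll N\ll m^2$, then $\alpha(\mu,1/2)\le\liminf\overline{\mathrm{FP}}\le\limsup\overline{\mathrm{FP}}\le2\mu$.
3) $\limsup\overline{\mathrm{FP}}\le\mu$ if and only if $N/m^2\to\infty$.

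*Proof:* Only the necessity in 3) needs comment. Pass to a subsequence on which $N/m^2$ converges to a finite limit and $N/m$ either is bounded or tends to infinity. Theorem 1 applies in the first case and Theorem 3 in the second. ∎

## IV. Consequences for the Design of the Test

### A. Calibration With $N\gg m$ Samples

The two exponents are properties of the resampling scheme and can be avoided. Suppose that each calibration pair consists of $2m$ distinct training samples, none of which is a center. Under the assumptions of Theorem 2, the first step of its proof gives the usual subsampling bound

$$\mathrm{FP}\le\mu+C\sqrt{m/N}.$$

Sampling without replacement is already advocated in [3]. Corollary 1 shows that combining it with the removal of the centers lowers the worst-case requirement from $N\gg m^2$ to $N\gg m$. The online computation is unchanged.

### B. The Shifted Threshold

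Theorem 2 has no analog for (3). Let $\sigma$ and $\lambda$ be preassigned and $N/m\to\infty$. Take a two-point law whose rarer point has mass $\gamma/(2m)$, with $0<\gamma<\mu$.

With probability tending to one, the training set contains both points, while a bootstrap pair contains the rarer one with conditional probability below $\mu$. Then $T_\mu=0$ and $E^*\hat D^*>0$, so $T'_\mu<0$. By Remark 1, there are pdfs with $\mathrm{FP}'\to1$.

## V. Conclusion

For a preassigned width and regularizer, the worst-case FP rate of the bootstrapped LSDD threshold has transitions at $N\asymp m^{3/2}$ and $N\asymp m^2$. No analysis of this procedure can give the nominal rate uniformly over pdfs and dimensions from a subquadratic training set.

The lower bounds are asymptotic, and their pdfs depend on $m$. They do not predict the error on a particular dataset. The upper bounds do not cover a width computed from the whole training set. The exact worst-case rate in the middle regime, and its value in fixed dimension, remain open.

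## Appendix A: Proof of Theorem 1

### A Center Can Shorten Its Own Feature Vector

Let $\mathsf G$ and $\mathsf H$ be smooth even functions on $\mathbb R$ that are positive at $0$. Assume that $|\mathsf G|\le1$, that $\mathsf H(u-u')$ is a positive semidefinite kernel, and that

$$g:=-\mathsf G''(0)/\mathsf G(0)\ >\ h:=-\mathsf H''(0)/\mathsf H(0)\ >\ 0.\tag{7}$$

For a list $\mathcal C=(u_1,\dots,u_n)$ and a point $u$, put

$$R=\big((\mathsf H(u_i-u_j))_{i,j}+\lambda I\big)^{-1},\qquad \psi_j=\mathsf G(u-u_j),\qquad \chi_j=\mathsf H(u-u_j),$$

$$F_1(\mathcal C;u)=\psi^TR\psi,\qquad F(\mathcal C;u)=\psi^T(R+\lambda R^2)\psi=(1-\lambda\partial_\lambda)F_1(\mathcal C;u).$$

Then $0\le F\le2n/\lambda$.

*Lemma 1:* There are $\kappa>0$ and a law $\nu$ on $\mathbb R$ with the following property. If $\mathcal C$ is a Poisson process of intensity $\kappa\nu$, and $u\sim\nu$ is independent of it, then

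$$\delta:=E\big[F(\mathcal C;u)-F(\mathcal C\cup u;u)\big]>0.$$

*Proof:* Divide $\mathsf G$ by $\mathsf G(0)$, and divide $\mathsf H$ and $\lambda$ by $\mathsf H(0)$. This multiplies $F$ by a positive constant, so we may assume $\mathsf G(0)=\mathsf H(0)=1$. The block inversion formula gives

$$F_1(\mathcal C\cup u;u)-F_1(\mathcal C;u)=\frac{a^2}{b},\qquad a=1-\psi^TR\chi,\quad b=1+\lambda-\chi^TR\chi.\tag{8}$$

*Step 1: Expansion for a narrow cluster.* Write $u_j=\bar u+\xi_j/\sqrt n$ and $u=\bar u+\xi/\sqrt n$, where $\sum_j\xi_j=0$. Suppose that $\xi$ and all $\xi_j$ are bounded by a constant, and put $v=n^{-1}\sum\xi_j^2$ and $w=n^{-1}\sum\xi_j^3$.

Let $\lambda$ range over a small complex disc around its given value, inside the right half-plane. There $\|R\|\le1/\operatorname{Re}\lambda$, and all the following estimates are uniform. Define

$$\rho=\frac{\lambda}{hv+\lambda},\qquad B=\frac{h\xi}{hv+\lambda},\qquad A=\frac h2(v+Bw-\xi^2)-\lambda,\qquad \theta_j=\frac1n\Big(1+B\xi_j+\frac An\Big).$$

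Then $\sum_j\theta_j=1+A/n$ and, for bounded $y$,

$$\sum_j\theta_j(y-\xi_j)^2=y^2+v-2Bvy+Bw+O(1/n).\tag{9}$$

Since $\mathsf H(z)=1-hz^2/2+O(z^4)$,

$$\begin{aligned}(R^{-1}\theta)_i&=1+\frac1n\Big[A-\frac h2(\xi_i^2+v-2Bv\xi_i+Bw)+\lambda(1+B\xi_i)\Big]+O(n^{-2})\\&=1-\frac h{2n}(\xi_i-\xi)^2+O(n^{-2})=\chi_i+O(n^{-2}).\end{aligned}$$

The vector $\psi-R^{-1}\mathbf 1/n$ has entries $O(1/n)$, so

$$\|R\psi\|=O(n^{-1/2}).\tag{10}$$

Therefore

$$\psi^TR\chi=\psi^T\theta+(R\psi)^T(\chi-R^{-1}\theta)=\psi^T\theta+O(n^{-2}).$$

Expand $\mathsf G$, apply (9) with $y=\xi$, and use $Bv=(1-\rho)\xi$. This gives $na=a_0+O(1/n)$, where

$$a_0=\lambda+\frac{g-h}2(v+Bw-\xi^2)+g\rho\xi^2.$$

The same calculation with $\mathsf H$ in place of $\mathsf G$ gives $b=\lambda+O(1/n)$.

All these functions are analytic in $\lambda$ for large $n$. Cauchy's formula thus allows us to differentiate the estimates, and (8) yields

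$$n^2\big[F(\mathcal C\cup u;u)-F(\mathcal C;u)\big]=\frac2\lambda\,a_0\,(a_0-\lambda\partial_\lambda a_0)+O(1/n).\tag{11}$$

*Step 2: Choice of the cluster.* Return to the given real $\lambda$, and put $\eta=(g-h)/(2g)\in(0,1/2)$. Choose $v_0>0$ such that $\rho_0=\lambda/(hv_0+\lambda)$ lies in $(\eta,\sqrt\eta)$. Let $\zeta$ be a bounded symmetric variable of variance $v_0$, and let $\nu$ be the law of $\zeta/\sqrt\kappa$.

Let $\kappa\to\infty$. The event $n\notin[\kappa/2,2\kappa]$ contributes an exponentially small amount to $\delta$. On its complement, Step 1 applies. Moreover, $n/\kappa\to1$, $v\to v_0$, $w\to0$, and $\xi\to\zeta$ in probability. Using $\rho-\lambda\partial_\lambda\rho=\rho^2$ and bounded convergence in (11), we obtain

$$-\kappa^2\delta\ \longrightarrow\ \frac2\lambda\,E\Big[\big(\lambda+g\eta v_0+g(\rho_0-\eta)\zeta^2\big)\big(g\eta v_0+g(\rho_0^2-\eta)\zeta^2\big)\Big].$$

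The coefficient of $E\zeta^4$ is a positive multiple of $(\rho_0-\eta)(\rho_0^2-\eta)<0$. The other terms depend on $\zeta$ only through $v_0$. Choose $\zeta$ with a fourth moment large enough to make the limit negative, and then fix a large $\kappa$. ∎

### The Construction

Let $r=\lceil k/\kappa\rceil$. A sample is determined by a uniform cluster label $s\in\{1,\dots,r\}$ and an independent $u\sim\nu$.

In setting 1), place the sample at $\ell s+u\in\mathbb R$ and let $\ell\to\infty$, as allowed by Remark 1. Take

$$\mathsf G(z)=e^{-z^2/2\sigma^2},\qquad \mathsf H(z)=\sqrt\pi\,\sigma e^{-z^2/4\sigma^2}.$$

Here $g=2h$, so (7) holds.

In setting 2), place the sample at $(2\pi)^{-1/2}(e_{2s-1}\cos u+e_{2s}\sin u)\in\mathbb R^{2r}$. Samples from different clusters are at distance $\pi^{-1/2}$. The expected fraction of training pairs in a common cluster is $1/r$, so the median rule gives $\sigma=\pi^{-1/2}$ with probability tending to one. We may therefore analyze this fixed width. Take

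$$\mathsf G(z)=e^{-1/2}\big(e^{(\cos z)/2}-1\big),\qquad \mathsf H(z)=e^{-1/4}\big(e^{(\cos z)/4}-1\big).$$

The kernel $\mathsf H$ is positive semidefinite because it is a power series in $\cos z$ with nonnegative coefficients. The numbers $g$ and $h$ are the values at $1/2$ and $1/4$ of the increasing function $t/(1-e^{-t})$, so (7) holds.

In both settings, take $\kappa$ and $\nu$ from Lemma 1. They do not depend on $m$. Let $\mathcal C_s$ list the $u$-coordinates of the $n_s$ centers in cluster $s$. Both settings have the following structure.

- We have $\varphi(x)=\text{constant}+\psi(x)$. The entry $\psi_j(x)$ is $\mathsf G(u-u_j)$ if $c_j$ is in the cluster of $x$, and is zero otherwise.
- We have $H=H_0+c\mathbf 1\mathbf 1^T$ with $c\in\{0,e^{-1/4}\}$. Here $H_0$ is block diagonal, and its blocks are the $\mathsf H$-matrices of the lists $\mathcal C_s$.

The constant cancels in $\hat h$, so we take $\Phi=M^{1/2}\psi$ from now on. Define $M_0$ from $H_0$ as in (1). The two resolvents differ by a matrix of rank at most one. Hence $M-M_0$ has rank at most three and norm at most $2/\lambda$. Finally, put

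$$F_0(x):=\psi(x)^TM_0\psi(x)=F(\mathcal C_s;u).$$

### Proof of the Theorem

Let $Q$ be either $p$ or the empirical law $\hat p$ of the training set. With the centers held fixed, let $\Sigma_Q$ be the covariance of $\Phi$ under $Q$, and let $K_Q=E_Q\psi\psi^T$.

*Step 1: Fluctuations.* Let $Q_s$ be the mass of cluster $s$. Binomial moment bounds give $En_s^4=O(1)$ and $EQ_s^4=O(r^{-4})$. The matrix $K_Q$ is block diagonal, and its $s$th block has $n_s^2$ entries bounded by $Q_s$. By the Cauchy–Schwarz and Markov inequalities,

$$\|K_Q\|_F^2\le\sum_sQ_s^2n_s^2=O_P(1/m),\qquad E_Q\|\Phi\|^4\le\frac4{\lambda^2}\sum_sQ_sn_s^2=O_P(1).$$

In particular, $\|\Sigma_Q\|_F\le(2/\lambda)\|K_Q\|_F=O_P(m^{-1/2})$.

Let $Z_i$ be independent centered copies of $\Phi$ under $Q$. Let the weights $t_i$ satisfy $|t_i|\le1/m$ and $\sum t_i^2\le2/m$. Expanding the square shows that $\|\sum t_iZ_i\|^2$ has conditional mean $(\sum t_i^2)\operatorname{tr}\Sigma_Q$ and conditional variance at most

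$$\sum_i t_i^4\,E\|Z_1\|^4+2\Big(\sum_i t_i^2\Big)^2\|\Sigma_Q\|_F^2=O_P(m^{-3}).\tag{12}$$

Chebyshev's inequality gives

$$\hat D=\frac2m\operatorname{tr}\Sigma_p+O_P(m^{-3/2}),\qquad T_\mu\le\frac2m\operatorname{tr}\Sigma_{\hat p}+O_P(m^{-3/2}).\tag{13}$$

*Step 2: Shift of the mean.* The rank bound on $M-M_0$ and the inequality $\|E_Q\psi\|^2\le\|K_Q\|_F$ imply

$$\operatorname{tr}\Sigma_Q=E_QF_0+O_P(m^{-1/2}).$$

Any two of the lists $\mathcal C_s$ converge in total variation to independent Poisson processes of intensity $\kappa\nu$, and all moments of $n_s$ stay bounded. Computing the first two moments of the cluster averages therefore gives, in probability,

$$E_pF_0=\frac1r\sum_s\int F(\mathcal C_s;u)\,\nu(du)\to EF(\mathcal C;u),$$

$$\frac1k\sum_{j\le k}F_0(c_j)\to\frac1\kappa E\sum_{u\in\mathcal C}F(\mathcal C;u)=EF(\mathcal C\cup u;u).$$

The last equality is Mecke's formula [9]. Given the centers, the other training samples are i.i.d. from $p$, so

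$$\frac1N\sum_{i>k}F_0(X_i)=\Big(1-\frac kN\Big)E_pF_0+O_P(N^{-1/2}).$$

Combining these facts with Lemma 1 gives

$$\operatorname{tr}\Sigma_p-\operatorname{tr}\Sigma_{\hat p}=\frac{2m}N\big(\delta+o_P(1)\big)+O_P(m^{-1/2}).\tag{14}$$

By assumption, $m^{-3/2}=o(1/N)$. Hence (13) and (14) give $\hat D-T_\mu\ge(4\delta+o_P(1))/N$, and $\mathrm{FP}\to1$.

*Step 3: The enlarged reference window.* Since $E^*\hat D^*=(2/m)\operatorname{tr}\Sigma_{\hat p}$, (3) and (13) give

$$T'_\mu\le\Big(\frac1m+\frac1N\Big)\operatorname{tr}\Sigma_{\hat p}+O_P(m^{-3/2}).$$

Given the centers, the operational estimate is $\|z+V\|^2$ with $z$ fixed. Here $V=\sum t_iZ_i$ has $N-k$ weights $1/N$ and $m$ weights $-1/m$, and $Q=p$.

Let $e$ be a unit vector such that $z$ is a multiple of $e$. Then $\|z+V\|^2\ge\|V\|^2-\langle e,V\rangle^2$. The last term has conditional mean at most $(2/m)\|\Sigma_p\|_F$. By (12), the estimate is at least

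$$\Big(\frac1m+\frac1N-\frac{2m}{N^2}\Big)\operatorname{tr}\Sigma_p-O_P(m^{-3/2}).$$

If $m/N\to0$, this exceeds $T'_\mu$ by at least $(2\delta+o_P(1))/N$. Thus $\mathrm{FP}'\to1$. Remark 1 converts the construction into pdfs. ∎

## Appendix B: Proof of Theorem 2

### Deleting Summands From a Symmetric Sum

We use two known facts about a polynomial $P$ of degree at most two in $L$ independent fair signs.

- The probabilities that flipping sign $i$ changes the truth of $P\ge0$ sum to at most $2L^{3/4}$ [10, Th. 1.2]. The same holds for $P>0$. Ties are removed by a small change of the constant term.
- $EP^4\le81(EP^2)^2$, by Bonami's lemma [11, Ch. 9].

The next lemma uses Peres's block reduction [12].

*Lemma 2:* Let $(A_s,A'_s)$, $s\le L$, be i.i.d. exchangeable pairs of vectors, independent of a vector $R$. Replacing $A_1$ by $A'_1$ changes the truth of $\|R+\sum_sA_s\|^2\ge t$ with probability at most $2L^{-1/4}$. The same holds with a strict inequality.

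*Proof:* Swap the members of each pair according to an independent fair sign. This preserves the joint law. Given the pairs and $R$, the squared norm is a quadratic polynomial in the signs. The $L$ replacements have equal probabilities of changing the outcome, and these sum to at most $2L^{3/4}$. ∎

The following is a quadratic Littlewood–Offord bound. See [13] for general results of this type and their connection with sensitivity.

*Lemma 3:* Let $V_1,\dots,V_\ell\in\mathbb R^k$ be i.i.d. and symmetric, with $\|V_i\|\ge1$, and let $R$ be independent of them. For every closed interval $\mathcal I$ of length one,

$$\Pr\Big(\big\|R+\textstyle\sum_iV_i\big\|^2\in\mathcal I\Big)\le C\big(\sqrt k/(\ell+1)\big)^{1/4}.$$

*Proof:* Let $b=\lceil20\sqrt k\rceil$. Form $L=\lfloor\ell/2b\rfloor$ groups of $2b$ vectors, and absorb the remaining vectors into $R$. The claim is trivial if $L=0$.

Put $\tilde V_i=V_i/\|V_i\|$ and $\Sigma=E\tilde V_1\tilde V_1^T$. Since $\operatorname{tr}\Sigma=1$, we have $\|\Sigma\|_F^2\ge1/k$. Within a group, let

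$$\Gamma=\sum_{i\le b<i'\le2b}\langle\tilde V_i,\tilde V_{i'}\rangle^2.$$

Then $E\Gamma=b^2\|\Sigma\|_F^2\ge400$. Only terms sharing an index are correlated, so

$$\operatorname{Var}\Gamma\le E\Gamma+2b^3E(\tilde V_1^T\Sigma\tilde V_1)^2\le E\Gamma+2(E\Gamma)^{3/2}.$$

Call a group *good* if $\Gamma\ge1$. By Chebyshev's inequality, this has probability at least $1/2$.

Let $\mathcal E$ be the event in the statement. Multiply the vectors of group $s$ by fresh fair signs. Given $R$ and all $V_i$, the new squared norm is a quadratic polynomial in these signs, with variance at least $4\Gamma$.

Suppose the group is good, and let $P$ be this polynomial minus the midpoint of $\mathcal I$. Then $EP^2\ge4$. Bonami's lemma and the Paley–Zygmund inequality give $\Pr(|P|\ge1)\ge1/144$. Thus the new value lies outside $\mathcal I$ with conditional probability at least $1/144$.

The old and new group sums form an exchangeable pair. Applying Lemma 2 at both endpoints of $\mathcal I$ gives

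$$\Pr(\mathcal E,\ \text{group }s\text{ is good})\le576L^{-1/4}.$$

At least a quarter of the groups are good, except with probability at most $4/L$. Averaging over $s$ gives $\Pr(\mathcal E)\le CL^{-1/4}$. ∎

*Lemma 4:* Let $S_j$ be the partial sums of i.i.d. symmetric vectors in $\mathbb R^k$. For $0\le j\le m$ and every $t$,

$$\Pr\big(\|S_{m-j}\|^2<t\le\|S_m\|^2\big)\le C\big(j\sqrt k/m\big)^{1/4}.$$

*Proof:* Assume $j\ge1$ and put $\ell+1=\lfloor m/j\rfloor$. Write

$$S_m=S_{m-j}+V_0,\qquad S_{m-j}=R+V_1+\dots+V_\ell,$$

where $V_0,\dots,V_\ell$ are sums over disjoint blocks of length $j$.

Apply Lemma 2 to the pairs $(V_s,-V_s)$. Outside an event of probability at most $2(\ell+1)^{-1/4}$, the event in question implies $\|S_{m-j}\pm V_0\|^2\ge t$ for both signs. By the parallelogram law,

$$t-\|V_0\|^2\le\|S_{m-j}\|^2<t.\tag{15}$$

This is impossible if $V_0=0$. Condition on $\|V_0\|^2=y>0$, and put $\tau(y)=\Pr(\|V_1\|^2\ge y)$. Condition also on the set of indices $i\ge1$ with $\|V_i\|^2\ge y$. Its size $B$ is binomial with parameters $\ell$ and $\tau(y)$. The selected vectors are i.i.d. and symmetric, and the others can be absorbed into $R$.

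Apply Lemma 3 after scaling by $y^{-1/2}$. Since $E(B+1)^{-1}\le((\ell+1)\tau(y))^{-1}$, Jensen's inequality bounds the probability of (15), given $y$, by

$$C\big(\sqrt k/(\ell+1)\big)^{1/4}\tau(y)^{-1/4}.$$

Finally, $\Pr(\tau(\|V_0\|^2)\le x)\le x$ for all $x\ge0$. Hence $E\,\tau(\|V_0\|^2)^{-1/4}\le4/3$. ∎

### Proof of the Theorem

Condition on the centers, so that $\Phi$ is fixed. Let $S_j$ be a sum of $j$ independent copies of the symmetric vector $\Phi(X)-\Phi(X')$, where $X,X'$ are independent with law $p$. Define

$$\Psi_j(t)=\Pr(\|S_j\|^2\ge t),\qquad \hat\Psi(t)={\Pr}^*(m^2\hat D^*\ge t),\qquad \bar\Psi=E\hat\Psi.$$

*Step 1: Reduction to the mean bootstrap law.* Put $\Delta=\sup_t|\hat\Psi(t)-\bar\Psi(t)|$. We bound it with Hoeffding's averaging device [14].

The law of the $2m$ bootstrap indices is invariant under permutations of $\{k+1,\dots,N\}$. Each index vector has $n_0=\lfloor(N-k)/2m\rfloor$ permuted copies whose sets of noncenter indices are disjoint. The estimates computed from these copies are i.i.d. Averaging over index vectors and permutations expresses $\hat\Psi$ as a mixture of empirical tail functions, each based on $n_0$ i.i.d. variables.

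By the Dvoretzky–Kiefer–Wolfowitz inequality [15], each has expected uniform deviation at most $C/\sqrt{n_0}$ from its mean. Thus $E\Delta\le C\sqrt{m/N}$.

Suppose now that $\bar\Psi\ge\omega\Psi_m-\varepsilon$ everywhere, with $\omega>0$. An alarm implies $\hat\Psi(m^2\hat D)\le\mu$, and therefore

$$\Psi_m(m^2\hat D)\le(\mu+\varepsilon+\Delta)/\omega.$$

The left side is independent of $\Delta$, and it is at most $x$ with probability at most $x$. Consequently,

$$\mathrm{FP}\le\big(\mu+\varepsilon+C\sqrt{m/N}\big)/\omega.\tag{16}$$

For the scheme of Section IV-A, $\bar\Psi=\Psi_m$, which proves the bound stated there.

*Step 2: Comparison of the laws.* Pair the $i$th draws of the two bootstrap windows. Call a pair *exceptional* if one of its indices belongs to a center or occurs more than once among the $2m$ draws. The number $J$ of exceptional pairs satisfies

$$EJ\le2m(k+2m)/N=8m^2/N.$$

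On $\{J=0\}$, the bootstrap sum has the law of $S_m$. Hence $\bar\Psi\ge\Psi_m-8m^2/N$, and (16) gives (5).

In general, condition on the indices up to their order within each pair. The bootstrap sum then has the law of $S_{m-J}+W$, where $W$ is the contribution of the exceptional pairs. It is independent of $S_{m-J}$, and it is symmetric because the orders are fair.

At least one of $\|S_{m-J}\pm W\|$ is no smaller than $\|S_{m-J}\|$. By Lemma 4 and Jensen's inequality,

$$\bar\Psi\ \ge\ \tfrac12E\Psi_{m-J}\ \ge\ \tfrac12\Psi_m-C\big(\sqrt k\,EJ/m\big)^{1/4}\ \ge\ \tfrac12\Psi_m-C\big(m^{3/2}/N\big)^{1/4}.$$

Since $\sqrt{m/N}\le(m^{3/2}/N)^{1/4}$, (16) gives (4). ∎

## Appendix C: Proof of Theorem 3

### The Construction

Fix $0<\gamma<\gamma_0$ and let $r=N^3$. With probability $\gamma/(2m)$, a sample is the *outlier* $\ell e_0\in\mathbb R^{r+1}$. Otherwise it is *ordinary*, and uniform on $\{\epsilon e_1,\dots,\epsilon e_r\}$. We let $\ell\to\infty$ as in Remark 1, and choose $\epsilon$ after $m$ and $N$. With probability tending to one, all ordinary samples in the training set and the fresh windows are distinct. We work on this event.

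Let $O$ index the ordinary centers, and put $a=e^{-\epsilon^2/\sigma^2}$. The vector $\varphi$ equals $\mathbf 1_{O^c}$ at the outlier and $a\mathbf 1_O$ at an ordinary noncenter. At an ordinary center $c_j$, it equals $a\mathbf 1_O$ with $1-a$ added in coordinate $j$.

The *net count* of a point is its multiplicity in the reference window minus its multiplicity in the test window. Let $U$ be the net count of the outlier. Let $s_j$ be that of $c_j$ for $j\in O$, and let $s_j=0$ otherwise. Put $W=\sum_js_j$. Then

$$m\hat h=Uv+(1-a)s,\qquad v=\mathbf 1_{O^c}-a\mathbf 1_O.$$

Put $\Lambda=v^TMv>0$. Fresh windows have $s=0$, so

$$m^2\hat D\ge\Lambda\quad\text{whenever }U\ne0.\tag{17}$$

For fresh windows, $U$ converges in law to $U_\gamma$.

Since $N/m\to\infty$, the training fraction of outliers is $(1+o_P(1))\gamma/(2m)$. Also $|O|=2m-O_P(1)$. Thus the bootstrap outlier counts in the two windows converge to independent Poisson variables of mean $\gamma/2$.

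Given the positions of the outlier draws, the numbers of ordinary centers drawn in the two windows are independent binomials. Each has $m-O_P(1)$ trials and success probability $(1+o_P(1))2m/N$. For $q<\infty$, they converge to Poisson variables of mean $q/2$. For $q=\infty$, their difference $W$ has vanishing mean and diverging variance, and it is asymptotically normal.

### Preassigned Width

The matrix $H$ is block diagonal with respect to $O$ and $O^c$, and $\mathbf 1_O$ is an eigenvector. Let $\omega>0$ be the corresponding eigenvalue of $M$. Then

$$m^2\hat D^*=U^2\Lambda-2a(1-a)\,\omega\,UW+(1-a)^2s^TMs.$$

Let $\epsilon\to0$ with $m$ and $N$ fixed. Then $a\to1$, and $M$ converges to a positive definite matrix. There are only finitely many configurations. Hence, for small enough $\epsilon$, we have $m^2\hat D^*<\Lambda$ whenever $U=0$, and whenever $|U|=1$ and $UW>0$. By the limits above, the bootstrap probability of $UW>0$ given $|U|=1$ tends to the value $\beta$ of setting 1).

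### Median Width

With probability tending to one, $\sigma=\sqrt2\,\epsilon$, so $a=e^{-1/2}$. As $\epsilon\to0$, the prefactor $(\pi\sigma^2)^{d/2}$ vanishes and $M\to(2/\lambda)I$. In this limit, $\Lambda=(2/\lambda)\|v\|^2$ and

$$\frac\lambda2m^2\hat D^*=U^2\|v\|^2-2a(1-a)UW+(1-a)^2\|s\|^2.$$

Since $q<\infty$, $\|s\|$ is bounded in probability, whereas $\|v\|^2\ge2a^2m\to\infty$. Thus $U=0$ implies $m^2\hat D^*<\Lambda$, outside an event of vanishing probability.

Suppose instead that $|U|=1$, exactly one draw is an ordinary center, and $UW=1$. The right side then equals $\|v\|^2+(1-a)(1-3a)<\|v\|^2$. Given $|U|=1$, this event has limiting probability $qe^{-q}/2$, which is the value $\beta$ of setting 2). These strict inequalities persist for small positive $\epsilon$.

### Completion of the Proof

In both settings,

$${\Pr}^*(m^2\hat D^*\ge\Lambda)\le\Pr(U_\gamma\ne0)-\beta\Pr(|U_\gamma|=1)+o_P(1).$$

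Since $\gamma<\gamma_0$, the right side is below $\mu$ with probability tending to one, by (6). The bootstrap law has finite support, so this forces $m^2T_\mu<\Lambda$. By (17),

$$\liminf\mathrm{FP}\ge\Pr(U_\gamma\ne0).$$

Let $\gamma\uparrow\gamma_0$ along a diagonal sequence, and apply Remark 1. ∎
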